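# A Hybrid Gradient Algorithm with the Accelerated Rate from Every Iterate

Claude

*Autonomous unpublished manuscript*

Abstract— **Gradient descent satisfies its $O(1/k)$ estimate afresh from each of its iterates, whereas Nesterov's method satisfies its $O(1/k^2)$ estimate from the initial point. This paper shows that switching logic can combine the two properties. For a convex objective $L$ with an $M$-Lipschitz gradient, $M$ known, we design a discrete-time algorithm that takes a bounded number of gradient measurements per iteration and reports iterates with $L(x_t)-L(u)\le CM|x_s-u|^2/(t-s)^2$ for all times $s<t$ and all points $u$, where $C$ is an absolute constant. The algorithm computes ahead of the iterates it reports, and its memory grows with time. A simpler algorithm, which stores a fixed number of vectors, attains the bound when $u$ is a minimizer and is robust to small gradient noise. Feedback is necessary: an algorithm with coefficients fixed in advance can have a rate $\varphi(t-s)$ in this sense if and only if $\sum_N N^{-2}\varphi(N)^{-1/2}<\infty$. This excludes $N^{-2}$, and even $N^{-2}\log^2N$.**

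## I. Introduction

This paper concerns the minimization of a convex function $L:\mathbb R^n\to\mathbb R$ with an $M$-Lipschitz gradient, using measurements of $\nabla L$. Gradient descent with step $1/M$ satisfies

$$L(x_t)-L(u)\le \frac{M|x_s-u|^2}{2(t-s)}\qquad\forall s<t,\ \ \forall u\in\mathbb R^n. \tag{1}$$

Much of its good behavior comes from the quantifiers in (1). The choice $u=x_s$ shows that the objective never increases. Since $s$ is arbitrary, convergence is uniform in the initial time. Since $u$ is arbitrary, the estimate can be chained from one sublevel set to the next, so the method profits from growth of $L$ without being told about it. Nesterov's method [1] improves the order to $1/t^2$ for $s=0$, but it can pass through the minimizer and leave it again. We ask whether any algorithm satisfies

$$L(x_t)-L(u)\le \frac{CM|x_s-u|^2}{(t-s)^2}\qquad\forall s<t,\ \ \forall u\in\mathbb R^n. \tag{2}$$

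Such an algorithm would have, at every moment and up to a constant, the guarantee of a freshly started accelerated method.

In [2], Hustig-Schultz and Sanfelice ask for an algorithm that is fast, free of oscillations, and robust. They propose a supervisor that switches between two heavy ball algorithms, and they establish asymptotic stability but no rate. In [3], they unite Nesterov's method with a heavy ball under a quadratic growth assumption. In [4], Nesterov's dynamics are shown to lack uniform asymptotic stability, which is then restored by resets. Inequality (2) is a quantitative form of the goal of these works.

A related literature studies adaptation to unknown growth of $L$. In [5], parallel restarts give nearly optimal complexity, and in [6] the logarithmic overhead is removed in sublinear regimes. In [7] and [8], guesses of problem parameters are checked against the gradient norm. Optimal parameter-free methods are proposed in [9] and [10]. These results bound the effort spent since the initial point. On the negative side, linear methods with constant coefficients are shown in [11] not to accelerate on smooth convex functions, and limits on anytime gradient-norm rates of nonadaptive methods are proved in [12]. To our knowledge, neither (2) nor an obstruction to it for all time-varying linear methods has been established.

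Our contributions are the following.

1. We construct an algorithm that satisfies (2) with an absolute constant (Theorem 3.7). It knows $M$, measures only $\nabla L$, and takes a bounded number of measurements per iteration. A minimizer need not exist. The main tool is a subdivision scheme that, for the price of one accelerated run of length $T$, produces on the order of $T$ points with steadily decreasing values, none of which has a much better point nearby.
2. We determine exactly which rates can hold from every iterate when the coefficients are fixed in advance (Theorem 4.2). The rate in (2) is not among them, even on scalar quadratics.
3. For minimizers $u$, we obtain (2) with a fixed number of stored vectors (Theorem 3.5). We also show that gradient noise does not accumulate over time in the gradients at this algorithm's reported iterates (Theorem 5.1).

We work in discrete time, so that speed is measured in gradient evaluations. The guarantees concern the reported iterates. Proposition 3.1 shows that they cannot hold along the sequence of all measurement points. Our constants are large, and no claim of practical efficiency is made.

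Section II fixes the model. Section III constructs the algorithms and proves their nominal properties. Section IV treats the necessity of feedback, and Section V treats robustness.

## II. Preliminaries

### A. Notation

The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We write $a\lesssim b$, or $b\gtrsim a$, if $a\le Cb$ for an absolute constant $C$. Such constants do not depend on $L$, $M$, $n$, or time.

*Assumption 2.1: (Properties of $L$)* The function $L:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla L$ is Lipschitz with a known constant $M>0$.

In all constructions, lemmas, and proofs we replace $L$ by $L/M$, so that $M=1$.

### B. Preliminaries on First-Order Algorithms

An algorithm starts from $x_0$, measures $\nabla L$ at points $y_0,y_1,\dots$, and reports iterates $x_1,x_2,\dots$. It has *cost* $c\in\mathbb N$ if each $x_k$ is determined by the first $ck$ measurements. It can then be run with $c$ measurements per iteration, storing iterates until they are due. It is *open loop* if

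$$y_j=x_0-\sum_{i<j}a_{ji}\nabla L(y_i),\qquad x_k=x_0-\sum_{i<ck}b_{ki}\nabla L(y_i),$$

with real coefficients that depend only on the indices and on $M$. This class contains gradient descent, the heavy ball method, and Nesterov's method, with arbitrary predetermined parameters and restart times. We use the same term for finite procedures.

*Definition 2.2: (Uniform rate)* Let $\varphi:\{1,2,\dots\}\to\mathbb R_{>0}$ be nonincreasing with limit zero. An algorithm has *uniform rate* $\varphi$ if there is a constant $C$ such that, for every $n$, every $L$ satisfying Assumption 2.1, and every $x_0$,

$$L(x_t)-L(u)\le CM\varphi(t-s)\,|x_s-u|^2\qquad\forall s<t,\ \ \forall u\in\mathbb R^n. \tag{3}$$

We use two published estimates. Let $\psi$ be convex with a $\Lambda$-Lipschitz gradient and a minimizer $p$.

- From a point $y$, $N$ steps of Nesterov's method give $y'$ with $\psi(y')-\psi(p)\le 2\Lambda|y-p|^2/(N+1)^2$; see [1], [13].
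- From $y'$, $N$ steps of the method OGM-G of Kim and Fessler give $q$ with $|\nabla\psi(q)|^2\le4\Lambda(\psi(y')-\psi(p))/(N+1)^2$; see [14].

Both methods are open loop and store a fixed number of vectors. As observed in [15], running one after the other gives

$$|\nabla\psi(q)|\le \sqrt8\,\Lambda\,|y-p|/(N+1)^2. \tag{4}$$

## III. Hybrid Framework for Uniform Acceleration

### A. Motivation and Problem Statement

An accelerated run of length $T$ makes good progress over $T$ iterations, but it promises little over a much shorter window. Frequent restarts serve short windows and spoil long ones. Giving each dyadic time scale a fixed share of the measurements cannot serve all scales at full speed, since the shares must be summable. This leads to the following problem.

**Problem ($\star$):** Design an algorithm of finite cost that measures only $\nabla L$ and has uniform rate $\varphi(N)=N^{-2}$. $\square$

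Any solution must distinguish the points it reports from the points where it measures.

*Proposition 3.1: (No uniform acceleration of the measurement points) Consider a deterministic algorithm that determines $x_{k+1}$ from the values of $L$ and $\nabla L$ at $x_0,\dots,x_k$. If it satisfies (3) for $n=1$ whenever $u$ is a minimizer, then $\inf_N N\varphi(N)>0$.*

*Proof.* Absorb $C$ into $\varphi$. Feed the algorithm the data of $x\mapsto-x$ from $x_0=0$, and let $m_k=\max_{j\le k}x_j$. The function $L_b(x)=-x+\frac12\max\{x-b,0\}^2$ has minimizer $b+1$, and it produces the same $x_0,\dots,x_{k+1}$ if $b\ge m_k$.

Take $b=m_k=x_s$ with $s\le k$. If $x_{k+1}\ge b$, then (3) gives $\frac12(x_{k+1}-b-1)^2\le\varphi(1)$. Hence $m_{k+1}\le m_k+B$, where $B=1+\sqrt{2\varphi(1)}$. Now take $b=2BN$. Then $L_b(x_N)-\min L_b\ge BN$ and $b+1\le3BN$, so $\varphi(N)\ge1/(9BN)$. ∎

### B. Modeling

The closed-loop system consists of a family of open-loop maps $S_\tau$ and a supervisor that selects $\tau$. The maps are built from approximate proximal steps.

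*Lemma 3.2: (Approximate proximal step) Let Assumption 2.1 hold, $\tau>0$, and $\sigma\in(0,1]$. An open-loop procedure with $\lesssim\sqrt{(1+\tau)/\sigma}$ measurements maps any $y$ to a point $q=Q_{\tau,\sigma}(y)$ such that*

$$|q-y+\tau\nabla L(q)|\le\sigma\tau|\nabla L(q)|. \tag{5}$$

*In particular, $L(q)\le L(y)$.*

*Proof.* Apply (4) to $\psi=\tau L+\frac12|\cdot-y|^2$, for which $\Lambda=1+\tau$. Choose $N$ so that $r=\nabla\psi(q)=q-y+\tau\nabla L(q)$ satisfies $|r|\le\frac\sigma3|y-p|$. Strong convexity gives $|q-p|\le|r|$, so $|y-p|\le\tau|\nabla L(q)|+2|r|$. This yields (5). Finally, $L(y)-L(q)\ge\langle\nabla L(q),y-q\rangle\ge0$ by (5). ∎

The relative error in (5) could accumulate over infinitely many steps. The next lemma removes it, in the sense that the coefficient of $|w-u|^2$ in (6) is exactly one. The construction uses the extragradient correction of Solodov and Svaiter [16]. Its geometrically decreasing parameters are in the spirit of recursive regularization [17], [8].

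*Lemma 3.3: (The jump map) Let Assumption 2.1 hold and $\tau\ge1$. An open-loop procedure with $\lesssim\sqrt\tau$ measurements maps any $w$ to a point $w^+=S_\tau(w)$ such that, for all $u\in\mathbb R^n$,*

$$|w^+-u|^2+2\tau\big(L(w^+)-L(u)\big)+\tfrac1{20}\tau^2|\nabla L(w^+)|^2\le|w-u|^2. \tag{6}$$

*Proof.* Let $m=\lfloor\log_{16}\tau\rfloor$. For $0\le i\le m$, let $\sigma_i=2^{-i}/50$ and $\tau_i=16^{-i}\tau_0$, with $\tau_0$ chosen so that $\sum_i\tau_i=\tau$. Then $\tau_0\ge\frac{15}{16}\tau$ and $\frac{15}{16}\le\tau_m\le16$. Set $z_0=w$,

$$q_i=Q_{\tau_i,\sigma_i}(z_i),\qquad g_i=\nabla L(q_i),\qquad z_{i+1}=z_i-\tau_ig_i,$$

and $w^+=z_{m+1}$. The number of measurements is $\lesssim\sum_i\sqrt{8^{-i}\tau}\lesssim\sqrt\tau$. By (5), $r_i=q_i-z_{i+1}$ satisfies $|r_i|\le\sigma_i\tau_i|g_i|$.

For $i<m$, put $e=(r_{i+1}-r_i)/\tau_{i+1}$, so that $q_{i+1}-q_i=-\tau_{i+1}(g_{i+1}-e)$. Monotonicity of $\nabla L$ gives $\langle g_{i+1}-g_i,\,g_{i+1}-e\rangle\le0$. Thus $g_{i+1}$ lies in the ball with diameter $[g_i,e]$, and

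$$|g_{i+1}|\le|g_i|+|e|\le(1+16\sigma_i)|g_i|+\tfrac12\sigma_i|g_{i+1}|.$$

Hence $|g_{i+1}|\le(1+17\sigma_i)|g_i|$. Also, $|\nabla L(w^+)|\le|g_m|+|r_m|\le(1+17\sigma_m)|g_m|$. Since $\exp(34/50)<2$,

$$|g_j|\le2|g_i|\quad(j\ge i),\qquad|\nabla L(w^+)|\le2|g_i|.$$

It follows that $|w^+-q_i|\le(\frac1{50}+\frac2{15})\tau_i|g_i|\le\frac16\tau_i|g_i|$. Convexity then gives $L(q_i)\ge L(w^+)-\frac13\tau_i|g_i|^2$. Therefore

$$\begin{aligned}|z_i-u|^2-|z_{i+1}-u|^2&=2\tau_i\langle g_i,q_i-u\rangle-2\tau_i\langle g_i,r_i\rangle+\tau_i^2|g_i|^2\\&\ge2\tau_i\big(L(w^+)-L(u)\big)+\tfrac14\tau_i^2|g_i|^2.\end{aligned}$$

Summing over $i$ and using $\tau_0|g_0|\ge\frac{15}{32}\tau|\nabla L(w^+)|$ proves (6). ∎

Taking $u=w$ in (6) gives

$$|w^+-w|^2+\tfrac1{20}\tau^2|\nabla L(w^+)|^2\le2\tau\big(L(w)-L(w^+)\big). \tag{7}$$

The closed-loop system $\mathcal H$ evolves by jumps only. Its state consists of a reported point $x$, a working point $w$, a threshold $\gamma$, and a logic variable $\tau\in\{1,4,16,\dots\}$. It starts from $(x_0,x_0,|\nabla L(x_0)|,1)$ and obeys

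$$w^+=S_\tau(w),\qquad(x,\gamma,\tau)^+=\begin{cases}(x,\ \gamma,\ 4\tau)&\text{if }|\nabla L(w^+)|>\gamma/2,\\ (w^+,\ |\nabla L(w^+)|,\ 1)&\text{otherwise.}\end{cases} \tag{8}$$

If $\gamma=0$, then $x$ is a minimizer and is reported forever. Increasing the effort until the gradient norm halves is a familiar device; compare [7], [8].

The second case in (8) begins a new *stage*. Within a stage, $\gamma$ is constant, and we denote the working points by $w_0,w_1,\dots,w_J$. Thus $|\nabla L(w_0)|=\gamma$ and $w_{i+1}=S_{4^i}(w_i)$, and $J\le\infty$ is the first index with $|\nabla L(w_J)|\le\gamma/2$.

*Lemma 3.4: (Estimates within a stage) Let Assumption 2.1 hold. In a stage with $\gamma>0$:*

*(a) If $i<J$, then $|w_{i+1}-w_i|\le3\cdot4^i\gamma$ and $|\nabla L(w_{i+1})|\le11\gamma$.*

*(b) If $i+1<J$, then $L(w_i)-L(w_{i+1})\ge4^i\gamma^2/160$.*

*(c) If $i+1<J$ and $L(u)\le L(w_{i+1})$, then $4^i\gamma\le9|w_i-u|$.*

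*Proof.* Let $E=L(w_0)-L(w_{i+1})$. By (7) and the Cauchy–Schwarz inequality, $|w_{i+1}-w_0|^2\le\frac83\,4^iE$. By convexity, $E\le\gamma|w_{i+1}-w_0|$. Hence $L(w_i)-L(w_{i+1})\le E\le3\cdot4^i\gamma^2$, and (7) gives (a). If $i+1<J$, then $|\nabla L(w_{i+1})|>\gamma/2$, so (7) gives (b) and (6) gives (c). ∎

### C. Uniform Acceleration Relative to Minimizers

Our first algorithm reports as $x_k$ the value of $x$ after $k$ measurements. It has cost one and stores a fixed number of vectors.

*Theorem 3.5: (Uniform acceleration for $\mathcal H$) Let Assumption 2.1 hold and let $u$ be a minimizer of $L$. Then $L(x_k)$, $|\nabla L(x_k)|$, and $|x_k-u|$ are nonincreasing in $k$. Moreover, for all $s<t$,*

$$|\nabla L(x_t)|\lesssim\frac{M|x_s-u|}{(t-s)^2},\qquad L(x_t)-L(u)\lesssim\frac{M|x_s-u|^2}{(t-s)^2}.$$

*Proof.* Monotonicity follows from (6), (7), and (8). Let $R=|x_s-u|$ and $\gamma'=|\nabla L(x_t)|$, and assume $\gamma'>0$. From the stage of $x_s$ onward, all working points lie within $R$ of $u$.

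Consider one of these stages, with threshold $\gamma>0$. By Lemma 3.4(c), $J$ is finite and $4^{J-1}\le36R/\gamma$; when $J=1$, this bound holds because $\gamma\le R$. The stage therefore uses $\lesssim\sqrt{R/\gamma}$ measurements. The thresholds at least halve from one stage to the next. Summing up to the stage of $x_t$ gives $t-s\lesssim\sqrt{R/\gamma'}$, which is the first estimate. The second follows from $L(x_t)-L(u)\le\gamma'R$. ∎

### D. Uniform Acceleration Relative to Every Point

The preceding algorithm does not solve Problem ($\star$). It holds its output for long periods, while (2), with $u$ near $x_s$, demands progress in every window.

One might instead report points along the chord from $w_i$ to $w_{i+1}$. In a curved valley, however, the chord can run high on the wall. Much lower points are then close by, and (2) demands that their values be reached quickly. The next lemma bends the chord toward the valley floor at all scales, at a total cost comparable to that of the jump itself.

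*Lemma 3.6: (Subdivision) Let Assumption 2.1 hold, let $T=2^m$ with $m\ge1$, and let $\gamma>0$. Suppose that $a,b\in\mathbb R^n$ satisfy*

$$|\nabla L(a)|,\ |\nabla L(b)|\le11\gamma,\qquad|a-b|\le3T^2\gamma,\qquad L(a)-L(b)\ge T^2\gamma^2/160.$$

*With $\lesssim T$ measurements of $\nabla L$, one can compute points $p_0=a,p_1,\dots,p_\nu=b$, where $T\lesssim\nu\le T$, with the following properties. For an absolute constant $C_0\ge1$ and each $k<\nu$:*

*(i) $L(p_k)-L(p_{k+1})\ge T\gamma^2/160$;*

*(ii) $|p_k-a|\le C_0T^2\gamma$;*

*(iii) $L(p_k)-L(u)\le C_0\big(T\gamma^2\theta+|p_k-u|^2/\theta^2\big)$ for all $u\in\mathbb R^n$ and $\theta\in(0,T]$.*

*Proof. Step 1: A polygon with geometrically decreasing defect.* We construct vertices $v_0=a,v_1,\dots,v_T=b$ and write $g_k=\nabla L(v_k)$. A dyadic subinterval $I=[i,j]$ of $[0,T]$ has depth $\ell$ if its length is $2^{-\ell}T$. Let $\tau_\ell=8^{-\ell}T^2$. For $\ell=0,\dots,m-1$ and each $I=[i,j]$ of depth $\ell$, with midpoint $h$, set

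$$v_h=Q_{\tau_\ell,1/8}\Big(\frac{v_i+v_j}2\Big),\qquad d_I=v_h-\frac{v_i+v_j}2.$$

This takes $\lesssim\sum_{\ell<m}2^\ell(1+8^{-\ell/2}T)\lesssim T$ measurements. For $I=[i,j]$ of depth $\ell\le m$, define the nonnegative quantities

$$e(I)=\langle g_j-g_i,v_j-v_i\rangle,\qquad H(I)=|g_i|^2+|g_j|^2,\qquad V(I)=e(I)+4\tau_\ell H(I).$$

Let $I'$ and $I''$ be the halves of an interval $I$ of depth $\ell<m$. Since $|d_I+\tau_\ell g_h|\le\frac18\tau_\ell|g_h|$,

$$\begin{aligned}e(I')+e(I'')&=\tfrac12e(I)+\langle2g_h-g_i-g_j,\,d_I\rangle\\&\le\tfrac12e(I)-\tfrac74\tau_\ell|g_h|^2+\tfrac98\tau_\ell|g_h|\sqrt{2H(I)}\\&\le\tfrac12e(I)-\tfrac54\tau_\ell|g_h|^2+\tfrac32\tau_\ell H(I).\end{aligned}$$

Adding $4\tau_{\ell+1}(H(I')+H(I''))=\frac12\tau_\ell H(I)+\tau_\ell|g_h|^2$ gives the key inequality

$$V(I')+V(I'')+\tfrac14\tau_\ell|g_h|^2\le\tfrac12V(I). \tag{9}$$

The hypotheses give $V([0,T])\le W:=1100\,T^2\gamma^2$. Hence (9) implies

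$$\sum_{I\text{ of depth }\ell}V(I)\le2^{-\ell}W,\qquad|d_I|^2\le4\tau_\ell V(I). \tag{10}$$

*Step 2: Values along the polygon.* Let $I=[i,j]$ have depth $\ell$. For $\beta\in[0,1]$, let $y_\beta=(1-\beta)v_i+\beta v_j$. Averaging the tangent inequalities at $v_i$ and $v_j$ gives, for all $u$,

$$\begin{aligned}(1-\beta)L(v_i)+\beta L(v_j)-L(u)&\le\beta(1-\beta)e(I)+\sqrt{H(I)}\,|u-y_\beta|\\&\le\frac{V(I)}4+\frac{|u-y_\beta|^2}{4\tau_\ell}.\end{aligned} \tag{11}$$

For $\ell<m$, let $\eta_I=\frac12(L(v_i)+L(v_j))-L(v_h)$. Convexity and Lemma 3.2 give $\eta_I\ge0$, while (10) and (11) give $\eta_I\le2V(I)$.

Let $D(I)=L(v_i)-L(v_j)$. The two halves of $I$ have $D$-values $\frac12D(I)\pm\eta_I$. Thus the quantity $2^\ell\sum_{\text{depth }\ell}D(I)^2$ increases, from depth $\ell$ to depth $\ell+1$, by

$$2^{\ell+2}\sum_{\text{depth }\ell}\eta_I^2\le16\cdot2^{-\ell}W^2.$$

At depth zero it is at most $W^2$. Consequently,

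$$\sum_{k<T}\big(L(v_k)-L(v_{k+1})\big)^2\le36W^2/T. \tag{12}$$

*Step 3: Most vertices satisfy (ii) and (iii).* Fix an absolute constant $K\ge36$ so large that

$$6W\sqrt{5/K}\le T^2\gamma^2/320. \tag{13}$$

For $k<T$, let $I_\ell$ be the interval of depth $\ell$ that contains $[k,k+1]$. Call $k$ *regular* if $V(I_\ell)\le KW8^{-\ell/2}$ for all $\ell\le m$. This can be tested from the measured gradients. By (10), at most $2^{\ell/2}/K$ intervals of depth $\ell$ violate the bound. So the number of irregular indices is at most $(T/K)\sum_\ell2^{-\ell/2}\le4T/K$.

Let $k$ be regular, $I_\ell=[i,j]$, and $\beta=(k-i)/(j-i)$. Consider the piecewise linear interpolants of the vertices available at each depth, and of their values, evaluated at the parameter $k$. Passing from depth $r$ to depth $r+1$ moves the interpolated point by a multiple in $[0,1]$ of $d_{I_r}$. It lowers the interpolated value by the same multiple of $\eta_{I_r}$. Hence $L(v_k)\le(1-\beta)L(v_i)+\beta L(v_j)$ and, by (10),

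$$|v_k-y_\beta|\le\sum_{r=\ell}^{m-1}|d_{I_r}|\le4\big(\tau_\ell KW8^{-\ell/2}\big)^{1/2}.$$

For $\ell=0$, this gives (ii) for $v_k$. With $\rho=W/T$, substitution in (11) gives

$$L(v_k)-L(u)\le9K\rho\sqrt{\tau_\ell}+|v_k-u|^2/\tau_\ell\qquad(0\le\ell\le m).$$

The numbers $\sqrt{\tau_\ell}$ decrease by factors of $\sqrt8$ from $T$ to below one. Therefore

$$L(v_k)-L(u)\le9K\rho\theta+8|v_k-u|^2/\theta^2\qquad(1\le\theta\le T).$$

Take $\theta=1$ and $u=v_k-g_k/16$. Smoothness bounds the left side below by $\frac{31}{512}|g_k|^2$, so $|g_k|^2\lesssim\rho$. For $\theta<1$, it follows that

$$L(v_k)-L(u)\le|g_k|\,|v_k-u|\lesssim\rho\theta+|v_k-u|^2/\theta^2.$$

Since $\rho=1100\,T\gamma^2$, property (iii) holds for $v_k$. It holds for $a$ as well, because $L(a)-L(u)\le11\gamma|a-u|$ and $\gamma^2\theta^2\le T\gamma^2\theta$.

*Step 4: Selection without function values.* Let $f_k=L(a)-L(v_k)$ and $F_k=\sum_{j<k}\langle g_j,v_j-v_{j+1}\rangle$. The $F_k$ are computable. By convexity and (10),

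$$0\le F_k-f_k\le\sum_{j<T}e([j,j+1])\le\rho.$$

Choose a longest list of regular indices $k_1,\dots,k_{\nu-1}$ such that the *marks* $0,F_{k_1},\dots,F_{k_{\nu-1}},F_T$ increase by at least $2\rho$ at each step. If there is no nonempty list of this kind, take $\nu=1$, with marks $0$ and $F_T$. Set $p_j=v_{k_j}$ for $0<j<\nu$. Then $\nu\le T$, and (ii) and (iii) hold by Step 3. If $\nu\ge2$, consecutive values $L(p_j)$ drop by at least $\rho$, which gives (i). If $\nu=1$, then (i) follows from the hypothesis.

It remains to bound $\nu$ from below. Call $k$ *tame* if it is regular and $|f_{k+1}-f_k|\le K\rho$. By Step 3 and (12), at most $4T/K+36T/K^2\le5T/K$ indices are not tame.

The intervals with endpoints $f_k$ and $f_{k+1}$ cover $[0,f_T]$. By (12), (13), and the Cauchy–Schwarz inequality, those with $k$ not tame have total length at most $f_T/2$. So the tame intervals cover a subset of $[0,f_T]$ of measure at least $f_T/2$.

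Let $\xi\in[0,f_T]$ lie in the interval of a tame index $k$. Then $|\xi-F_k|\le(K+1)\rho$. If $F_k\in[0,F_T]$, maximality of the list places $F_k$ within $2\rho$ of a mark. Otherwise, one of the marks $0$ and $F_T$ lies between $\xi$ and $F_k$. In both cases, $\xi$ is within $(K+3)\rho$ of a mark. Hence

$$T^2\gamma^2/320\le f_T/2\le2(K+3)\rho\,(\nu+1),$$

and $\nu\gtrsim T$. ∎

We now define the second algorithm, $\widetilde{\mathcal H}$. It runs (8) unchanged and differs only in what it reports. Each stage contributes the following *blocks* of points.

- Block $0$ consists of $w_0$.
- For $1\le i\le J-3$, block $i$ consists of the points $p_0,\dots,p_{\nu-1}$ given by Lemma 3.6 for $(a,b,T)=(w_i,w_{i+1},2^i)$.

Lemma 3.4 verifies the hypotheses of Lemma 3.6. We call $w_i$ the *head* of block $i$. The iterates $x_0,x_1,\dots$ are the points of all blocks, listed in order. The last two jumps of a stage are not subdivided, so every subdivided jump is followed by another jump that is known to make substantial progress.

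*Theorem 3.7: (Uniform acceleration for $\widetilde{\mathcal H}$) There are absolute constants $c$ and $C$ such that, under Assumption 2.1, $\widetilde{\mathcal H}$ has cost $c$ and*

$$L(x_t)-L(u)\le\frac{CM|x_s-u|^2}{(t-s)^2}\qquad\forall s<t,\ \ \forall u\in\mathbb R^n.$$

*In particular, $L(x_k)$ is nonincreasing. If $L$ has minimizers, then $|x_t-u|\le C|x_s-u|$ for every minimizer $u$ and all $s<t$, and $x_k$ converges to a minimizer.*

*Proof. Cost.* Block $i\ge1$ can be produced once $\nabla L(w_{i+2})$ has been measured. Including the subdivisions, this takes $\lesssim2^i$ measurements from the beginning of the stage. The preceding block already contains $\gtrsim2^i$ points. A complete stage takes $\lesssim2^J$ measurements and contributes $\gtrsim2^J$ points. Thus $x_k$ is determined by $\lesssim k$ measurements.

*A distance comparison.* Let $\varepsilon=1/(160C_0)$. Suppose that $p$ belongs to block $i\ge1$, that $T=2^i$, and that $L(u)\le L(w_{i+2})$. Since $i+2<J$, Lemma 3.4(b) gives

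$$L(p)-L(u)\ge L(w_{i+1})-L(w_{i+2})\ge T^2\gamma^2/40.$$

Lemma 3.6(iii) with $\theta=\varepsilon T$ then forces $|p-u|\gtrsim T^2\gamma$. Also $|w_i-u|\gtrsim T^2\gamma$ by Lemma 3.4(c). Together with Lemma 3.6(ii), these give

$$|w_i-u|\lesssim|p-u|\lesssim|w_i-u|. \tag{14}$$

For block $0$, (14) is trivial for every $u$.

*The rate.* By (7) and Lemma 3.6(i), $L(x_k)$ is nonincreasing. Fix $s<t$ and $u$, and put $N=t-s$ and $\Delta=L(x_t)-L(u)$. We may assume $\Delta>0$. Let $x_s$ lie in block $i$ of a stage with threshold $\gamma$.

*Case 1: $i\ge1$, and $x_t$ lies in block $i$ or $i+1$ of the same stage.* With $T=2^i$, we have $N\le3T$. Lemma 3.6(i) gives $L(x_t)\le L(x_s)-NT\gamma^2/160$. Lemma 3.6(iii) with $\theta=\varepsilon N\le T$ gives

$$L(x_s)-L(u)\le\frac{NT\gamma^2}{160}+\frac{C_0|x_s-u|^2}{\varepsilon^2N^2}.$$

Adding these inequalities proves the estimate.

*Case 2: All other positions of $x_t$.* Now $x_t$ lies in a later block than $x_s$. If $i\ge1$, then moreover $L(u)<L(x_t)\le L(w_{i+2})$. By (14), $R:=|w_i-u|\lesssim|x_s-u|$.

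Let $w'$ be the head of the block of $x_t$. Every working point from $w_i$ to $w'$ has value at least $L(u)+\Delta$. By (6), each of them lies within $R$ of $u$. By convexity, each has gradient norm at least $\Delta/R$. Again by (6), every jump between $w_i$ and $w'$ has parameter

$$\tau\le R^2/(2\Delta). \tag{15}$$

We count the points in the blocks from that of $x_s$ to that of $x_t$. In the stage of $x_s$, let $j$ be the last such block. If $j>i$, then (15) applies to $\tau=4^{j-1}$. If $j=i$, it applies to $\tau=4^i$. So this stage contributes at most $2^{j+1}\lesssim R/\sqrt\Delta$ points.

In a later stage with threshold $\gamma'$, let $j$ again be the last block counted. If $j\ge1$, Lemma 3.4(c) gives $4^{j-1}\gamma'\le9R$. If $j=0$, then (6), applied to the jump that ended the previous stage, gives $\gamma'\le\sqrt{20}\,R$. In both cases the stage contributes $\lesssim\sqrt{R/\gamma'}$ points. These thresholds at least halve from stage to stage, and all are at least $\Delta/R$. The later stages therefore contribute $\lesssim R/\sqrt\Delta$ points in total.

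Hence $N\lesssim R/\sqrt\Delta\lesssim|x_s-u|/\sqrt\Delta$, as required.

*Stability and convergence.* For a minimizer $u$, (14) applies to every block, and the distances from the heads to $u$ are nonincreasing by (6). Thus $|x_t-u|\lesssim|x_s-u|$. The iterates are bounded and their values tend to the minimum, so they have a cluster point that is a minimizer. Applying the stability estimate to that point proves convergence. ∎

Theorem 3.7 solves Problem ($\star$). The order $N^{-2}$ is the best possible for a dimension-independent bound, already for $s=0$ [18].

*Remark 3.8:* Suppose that every point of $\{L\le a\}$ is within distance $r>0$ of $\{L\le b\}$. Whenever $\widetilde{\mathcal H}$ reaches the level $a$, it reaches $b+\epsilon$ within $\lceil r\sqrt{CM/\epsilon}\,\rceil$ further iterations. Up to a constant, this is the guarantee obtained by restarting Nesterov's method at that moment. Here it holds simultaneously for all $a$, $b$, and $\epsilon>0$.

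## IV. Necessity of Feedback

The order $1/k^2$ from the initial point is attained in open loop, so that criterion cannot reveal a benefit of switching. Uniform rates do reveal one. The obstruction is a logarithmic integral of the classical kind that appears in Bode's sensitivity integral and in Ingham's theorem [19].

*Lemma 4.1: (Integral constraint) Let $0<a\le1/4$. Let $P$ be a polynomial of degree at most $d$, with $P(0)=1$ and $|P|\le1$ on $[a,1]$. Then*

$$\int_a^1\mu^{-3/2}\log\frac1{|P(\mu)|}\,d\mu\le7d.$$

*Proof.* Let $r=(1-\sqrt a)/(1+\sqrt a)$ and $\mu(z)=(z-r)(z^{-1}-r)/(1+r)^2$. The function $z^dP(\mu(z))$ is a polynomial, and its value at $r$ is $r^d$.

For $z=e^{\mathrm i\omega}$ with $0\le\omega\le\pi$, the value $\mu(z)$ increases from $a$ to $1$, and $d\mu/d\omega=\sqrt{(\mu-a)(1-\mu)}\le\sqrt\mu$. The Poisson kernel at $r$ is $(1-r^2)/|z-r|^2=\sqrt a/\mu$. Subharmonicity and $\log|P|\le0$ give

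$$d\log r\le\frac1\pi\int_0^\pi\frac{\sqrt a}\mu\log|P(\mu)|\,d\omega\le\frac{\sqrt a}\pi\int_a^1\mu^{-3/2}\log|P(\mu)|\,d\mu.$$

Finally, $\pi\log(1/r)\le7\sqrt a$ for $a\le1/4$. ∎

*Theorem 4.2: (Uniform rates attainable in open loop) Let $\varphi$ be positive and nonincreasing with limit zero. The following are equivalent.*

*(a) $\sum_{N\ge1}N^{-2}\varphi(N)^{-1/2}<\infty$.*

*(b) Some open-loop algorithm of finite cost has uniform rate $\varphi$.*

*(c) Some open-loop algorithm of finite cost satisfies (3), with $u=0$ and a common constant, for all scalar quadratics $L(x)=\mu x^2/2$ with $0<\mu\le M$.*

*Proof.* The three statements are unaffected by multiplying $\varphi$ by a constant. For $j\ge0$, let $N_j=\min\{N\ge1:\varphi(N)\le4^{-j}\}$. We have $1/N_j\le\sum_{N\ge N_j}N^{-2}\le2/N_j$. Also, $N\ge N_j$ if and only if $2^j\le\varphi(N)^{-1/2}$. Exchanging the order of summation shows that (a) is equivalent to

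$$\sum_{j\ge0}2^j/N_j<\infty. \tag{16}$$

*(a) implies (b).* Normalize $\varphi(1)=1$, so that $N_0=1$. Let $j(k)$ be the largest $j$ for which $N_j$ divides $k$, and set $x_k=S_{4^{j(k)}}(x_{k-1})$. This algorithm is open loop. Computing $x_k$ takes $\lesssim k\sum_j2^j/N_j$ measurements, so its cost is finite.

Given $s<t$, let $j$ be the largest index with $N_j\le t-s$. Then $\varphi(t-s)>4^{-j-1}$, and some $k\in(s,t]$ has $j(k)\ge j$. Suppose that $L(x_t)>L(u)$. Since the values are nonincreasing, summing (6) over the window gives

$$2\cdot4^j\big(L(x_t)-L(u)\big)\le|x_s-u|^2.$$

This proves (3).

*(b) implies (c).* This is immediate.

*(c) implies (a).* Absorb $C$ into $\varphi$, and let the cost be $c$. On the quadratic with curvature $\mu$, we have $x_k=P_k(\mu)x_0$, where $P_k$ is a polynomial of degree at most $ck$ with $P_k(0)=1$. By (3),

$$\mu P_t(\mu)^2\le2\varphi(t-s)P_s(\mu)^2.$$

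Hence $|P_{s+N_j}(\mu)|\le\frac12|P_s(\mu)|$ for all $s$, all $j\ge3$, and all $\mu\in[4^{2-j},4^{3-j}]$.

Fix $m\ge3$ and let $k$ be a common multiple of $N_3,\dots,N_m$. For $3\le j\le m$, we obtain $|P_k|\le2^{-k/N_j}$ on $[4^{2-j},4^{3-j}]$. The integral of $\mu^{-3/2}$ over this interval is $2^{j-2}$. Lemma 4.1 with $a=4^{2-m}$ gives

$$k\log2\sum_{j=3}^m\frac{2^{j-2}}{N_j}\le7ck.$$

Dividing by $k$ and letting $m\to\infty$ proves (16). ∎

For example, a uniform rate of order $N^{-2}\log^pN$ is attainable in open loop exactly when $p>2$. No predetermined schedule of step sizes, friction parameters, or restarts solves Problem ($\star$). Nor does any such schedule achieve the objective bound of Theorem 3.5.

## V. Robustness of $\mathcal H$ to Measurement Noise

Suppose that every measurement of $\nabla L$, including those used by the supervisor, has an arbitrary error of norm at most $\delta$. The algorithm does not know $\delta$. When a stage ends, the measurement that passed the test in (8) defines the new threshold.

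*Theorem 5.1: (Robustness of the uniform rate) There are an absolute constant $C$ and numbers $K_N$, depending only on $N$, with the following property. Let Assumption 2.1 hold and let $u$ be a minimizer. Then the iterates of the perturbed system $\mathcal H$ satisfy*

$$|\nabla L(x_t)|\le\frac{CM|x_s-u|}{N^2}+K_N\delta\qquad\text{whenever }1\le N\le t-s.$$

*Proof.* Let $R=|x_s-u|$, and let $\gamma'$ be the threshold after $s+N$ measurements. The threshold never increases, and it differs from $|\nabla L(x)|$ by at most $\delta$. It therefore suffices to bound $\gamma'$.

The maps $S_\tau$ are open loop and $\nabla L$ is $1$-Lipschitz. So there is $B\ge1$, depending only on $N$, such that the noise moves $S_\tau(w)$ by at most $B\delta$ for every $w$ and every $\tau=4^i\le N^2$. Suppose, for a contradiction, that

$$\gamma'>CR/N^2+8NB\delta,\qquad C\ge144.$$

Consider the jumps started between the beginning of the stage of $x_s$ and measurement $s+N$. Their thresholds satisfy $\gamma'\le\gamma\le R+\delta$. Consequently,

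$$2NB\delta\le R,\qquad\gamma\le2R,\qquad(B+1)\delta\le\gamma/4,\qquad144R/\gamma\le N^2.$$

We show by induction that each of these jumps starts within $2R$ of $u$ and has $\tau\le144R/\gamma$. Suppose this holds for the earlier jumps. At most $N$ of them start before measurement $s+1$, since those belong to one stage and use distinct powers of four not exceeding $N^2$. At most $N$ start afterward. By (6), each increases the distance to $u$ by at most $B\delta$. So the current jump starts within $R+2NB\delta\le2R$ of $u$.

If the current jump begins a stage, then $\tau=1\le2R/\gamma$. Otherwise the preceding jump, with parameter $\tau/4$, failed the test. Then (6) gives

$$\gamma/2<36R/\tau+(B+1)\delta\le36R/\tau+\gamma/4,$$

so $\tau\le144R/\gamma$. This completes the induction.

Summing over stages as in Theorem 3.5 yields $N\lesssim\sqrt{R/\gamma'}<N/\sqrt C$. This is impossible for a sufficiently large absolute constant $C$. The theorem follows with $K_N=8NB+1$. ∎

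For each fixed $N$, the noise term is independent of the elapsed time, the objective, and the dimension. Suppose in addition that $L(x)-\min L\ge\alpha\operatorname{dist}(x,\arg\min L)^2$ for some $\alpha>0$, as in [2]. Then $\operatorname{dist}(x_t,\arg\min L)\le|\nabla L(x_t)|/\alpha$, so the theorem also bounds the distance to the set of minimizers.

## VI. Conclusion and Future Work

For smooth convex functions with a known smoothness constant, the accelerated rate can hold from every reported iterate and relative to every comparison point, using gradient measurements alone. Algorithms with predetermined coefficients cannot achieve this, and an exact summability test describes the uniform rates they can achieve.

Several questions remain open. The algorithm $\widetilde{\mathcal H}$ may store on the order of $k$ vectors by iteration $k$, and we do not know whether (2) is attainable for all $u$ with a fixed number of vectors. Robustness has been proved only for $\mathcal H$, and the growth of $K_N$ has not been optimized. Finally, the constants in Theorem 3.7 are very large, and it would be useful to know how close they can be brought to the optimal constant for a single initial time.
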